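# Strong Robust Generalized Cross-Validation without Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong robust GCV (R₁GCV) function for Tikhonov regularization is known to estimate the strong robust risk consistently, at a given parameter sequence, when the errors are independent with bounded fourth moments. We determine which i.i.d. errors permit consistency, with the error variance in the risk replaced by the mean square of the errors. We assume uniformly bounded data functionals and normal operators that converge to an injective limit of infinite rank, but no rate of eigenvalue decay. For symmetric errors, consistency holds uniformly over parameters with $o(n)$ degrees of freedom, for all solutions outside the null space of the penalty, if and only if $x\Pr(|\varepsilon_1|>x)\to0$. Skewed errors require one further condition, which is also necessary under a mild assumption on the design. For mean zero errors and eigenvalues of order $i^{-r}$, it yields the sharp moment exponent $(3r+1)/(2r+1)$. Suppose the errors have a bounded density, and either they are symmetric or constants are not penalized. Then the global minimizer of the R₁GCV function gives convergence in probability in the regularizing seminorm, for every solution, exactly under the same tail condition. If that condition fails, no parameter choice achieves this.

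*Subject Classifications:* 65J20, 62G08, 60F05

## 1 Introduction

Consider the recovery of an element $f_0$ of a Hilbert space $W$ from data $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$, where the $L_i$ are bounded linear functionals. Examples are smoothing, with $L_if=f(x_i)$, and first kind integral equations, with $L_if=Kf(x_i)$. The regularized solution $f_\lambda$ minimizes
$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2,\tag{1.1}$$
where $P$ is an orthogonal projection whose null space $N(P)$ has finite dimension $m\ge0$.

Write $Lf=(L_1f,\dots,L_nf)^T$ and $Lf_\lambda=A(\lambda)y$, and put $\mu_1=n^{-1}\operatorname{tr}A$, $\mu_2=n^{-1}\operatorname{tr}A^2$ and $\mu_{12}=-d\mu_1/d\lambda$. Wahba's GCV function [15] and the R₁GCV function of Lukas [12] are
$$V(\lambda)=\frac{n^{-1}\|(I-A)y\|^2}{(1-\mu_1)^2},\qquad \overline V_1(\lambda)=\big(\gamma+(1-\gamma)\mu_{12}\big)V(\lambda),$$
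where $\gamma\in(0,1)$ is fixed. The second is a stronger form of the robust GCV criterion in [11].

Let $R(\lambda)=n^{-1}\|Lf_\lambda-Lf_0\|^2$ and $\hat\sigma^2=n^{-1}\sum\varepsilon_i^2$. Theorem 4.3 of [12], which builds on an argument of Gu [4], states that
$$\overline V_1-\gamma\hat\sigma^2-\overline R_1=o_P(\overline R_1),\qquad \overline R_1=\gamma R+(1-\gamma)\sigma^2\mu_{12},\tag{1.2}$$
and that $\overline R_1/E\overline R_1\to1$ in probability. The errors are assumed to be independent with mean 0, variance $\sigma^2$ and bounded fourth moments. The parameter runs along a deterministic sequence for which $nER\to\infty$, $\mu_1^2/\mu_2\to0$ and $\mu_{12}\to0$. Being pointwise, (1.2) does not control the minimizer of $\overline V_1$. The sequel [13] allows correlated errors, and its rates concern the minimizer of the expected criterion.

More is known about related rules. Li [9] proved asymptotic optimality of GCV for normal errors, and Kneip [8] obtained finite sample bounds for unbiased risk estimation over ordered smoothers. Bounds in the solution norm for normal errors are given by Golubev [3] and by Li and Werner [10]. Jahn [6] constructed a rule for spectral cut-off that converges for every compact operator under non-Gaussian white noise. Jahn and Kirilin [7] proved order optimality of GCV for spectral cut-off with polynomially decaying singular values, and they note that the robust GCV methods have been analysed only through expected criteria. All of these results assume at least a finite error variance.

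Our aim is to find the exact requirement on i.i.d. errors, with $\sigma$ replaced by $\hat\sigma$ in $\overline R_1$. This replacement changes nothing asymptotically when the errors have mean 0 and variance $\sigma^2$.

Section 2 states the conditions on the operator, which allow both mildly and severely ill-posed problems. In Section 3 we prove a finite sample version of (1.2) that is uniform in $\lambda$ and involves only the mean and covariance of the error vector. For uniformly bounded functionals it contains Theorem 4.3 of [12].

In Section 4 we apply this bound conditionally on the order statistics of the errors, so that no moments are needed. Such conditioning is classical for permutation tests and self-normalized sums; see Efron [1] for the version with random signs. The main result, Theorem 4.1, gives necessary and sufficient conditions for uniform consistency. Corollary 4.2 shows that, for mean zero errors and polynomial eigenvalue decay, the fourth moment can be replaced by a sharp moment of order below $3/2$. Theorems 4.2 and 4.3 treat the R₁GCV estimate itself and the error of the resulting solution in the $W$ seminorm.

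## 2 The regularized solution and loss functions

Give $\mathbb R^n$ the inner product $\langle u,v\rangle=n^{-1}u^Tv$ and the corresponding norm $|u|$. From now on $\|\cdot\|$ denotes the norm of $W$ or an operator norm. The functionals are nonrandom, $n>m$, and $N(L)\cap N(P)=\{0\}$. Write $g=Lf_0$, $f=Pf_0$ and $\mathbf 1=(1,\dots,1)^T$.

Let $\Pi$ be the orthogonal projection onto $LN(P)$. Let $S$ be the restriction of $(I-\Pi)L$ to $PW$, and put $T_n=S^*S$. Minimizing (1.1) first over the component in $N(P)$ gives
$$Pf_\lambda=(T_n+\lambda)^{-1}S^*y,\qquad A=\Pi+S(T_n+\lambda)^{-1}S^*.\tag{2.1}$$
Choose an orthonormal basis $\phi_1,\dots,\phi_{n-m}$ of the range of $I-\Pi$ with $SS^*\phi_i=\kappa_i\phi_i$ and $\kappa_1\ge\dots\ge\kappa_{n-m}\ge0$. Then $A\phi_i=a_i\phi_i$ with $a_i=\kappa_i/(\kappa_i+\lambda)$, and
$$n\mu_1=m+\sum a_i,\qquad n\mu_{12}=\sum\frac{\kappa_i}{(\kappa_i+\lambda)^2}.$$
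These formulas and the Cauchy–Schwarz inequality give
$$\lambda\mu_{12}\le\mu_1,\qquad n\mu_1\le m+(n\mu_{12}\operatorname{tr}T_n)^{1/2}.\tag{2.2}$$
All functions of $\lambda$ are extended to $[0,\infty]$ by continuity, but $f_0$ always denotes the true solution.

With $e_\lambda=\lambda(T_n+\lambda)^{-1}f$, we have
$$Pf_\lambda-f=(T_n+\lambda)^{-1}S^*\varepsilon-e_\lambda,\qquad (I-A)g=Se_\lambda.\tag{2.3}$$
The bias $b(\lambda)=|(I-A)g|$ is nondecreasing, and $b(\lambda)\ge\min\{\lambda,1\}\,b(1)$. The effect of the noise is described by the nonincreasing functions
$$Q(\lambda)=\langle\varepsilon,A\varepsilon\rangle,\qquad Q_1(\lambda)=-Q'(\lambda)=\sum\frac{\kappa_i\langle\varepsilon,\phi_i\rangle^2}{(\kappa_i+\lambda)^2}=\|(T_n+\lambda)^{-1}S^*\varepsilon\|^2 .$$

Put $t=(1-\gamma)/\gamma$ and $U=\overline V_1/\gamma=(1+t\mu_{12})V$. For a scale $\sigma>0$ define
$$\delta=\sigma n^{-1/2},\qquad \rho(\lambda)=b^2(\lambda)+t\sigma^2\mu_{12}(\lambda),\qquad \rho_*=\rho(\lambda_*)=\min_{[0,\infty]}\rho .$$
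For uncorrelated errors with mean 0 and variance $\sigma^2$, the strong robust risk is $E\overline R_1=\gamma(\rho+\sigma^2\mu_2)$. The term $\sigma^2\mu_2$ will be negligible, so we measure errors relative to $\rho$. For every $c>0$,
$$\min\{b^2(c),\,t\sigma^2\mu_{12}(c)\}\le\rho_*\le\big(\tfrac14\|f\|^2+t\operatorname{tr}T_n\big)\delta^{2/3}.\tag{2.4}$$
The lower bound follows from monotonicity. For the upper bound, use $b^2\le\lambda\|f\|^2/4$ and $n\mu_{12}\le\lambda^{-2}\operatorname{tr}T_n$ at $\lambda=\delta^{2/3}$.

In the asymptotic results $W$, $P$ and $f_0$ are fixed, and the following conditions are used.

**Condition A1.** There is a constant $C_0$ such that $|(Sv)_i|\le C_0\|v\|$ for all $n$, $i$ and $v\in PW$. In particular, $\operatorname{tr}T_n\le C_0^2$.

**Condition A2.** $\dim W=\infty$, and $\|T_n-T\|\to0$ for an injective operator $T$ on $PW$.

**Condition A3.** $\liminf_n\langle\mathbf 1,A(1)\mathbf 1\rangle>0$.

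For example, let $\dim W=\infty$ and $L_if=Kf(x_i)=(f,\eta_{x_i})_W$, with $x\mapsto\eta_x$ continuous on $[0,1]$. Suppose that the empirical distribution of the $x_i$ converges to $F$ and that $K:W\to L^2(F)$ is injective. Then A1 and A2 hold, because $n^{-1}\sum\eta_{x_i}\otimes\eta_{x_i}$ converges in norm to an injective operator and $T_n$ is its Schur complement with respect to $N(P)$.

Condition A3 is needed only for one converse statement. For every $v\in W$ with $v\neq0$ we have
$$\langle\mathbf 1,A(1)\mathbf 1\rangle\ge\frac{\langle\mathbf 1,Lv\rangle^2}{|Lv|^2+\|Pv\|^2},$$
so A3 holds in the example as soon as $\int Kv\,dF\ne0$ for some $v$.

## 3 A finite sample bound for strong robust GCV

Fix $n$, a scale $\sigma>0$, a tolerance $h>0$ with $h\ge\rho_*$, and $\theta\in[m/n,1/2]$. Define
$$\rho_h=\max\{\rho,h\},\qquad \Lambda_\theta=\{\lambda:\mu_1(\lambda)\le\theta\},\qquad \omega=\sup_{\lambda\in[0,\infty]}\frac{\sigma^2(\mu_1+n^{-1})}{\rho_h}.$$
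Evaluating at $\lambda_*$ for the lower bound, and using (2.2) for the upper bound, we get
$$\frac{\delta^2}{h}\le\omega\le(m+1)\frac{\delta^2}{h}+\Big(\frac{\delta^2\operatorname{tr}T_n}{th}\Big)^{1/2}.\tag{3.1}$$
The two relative errors of interest are
$$\mathcal E_1=\sup_{\Lambda_\theta}\frac{|\overline V_1-\gamma\hat\sigma^2-\overline R_1|}{\gamma\rho_h},\qquad \mathcal E_2=\sup_{\Lambda_\theta}\frac{|\overline R_1-\gamma\rho|}{\gamma\rho_h}=\sup_{\Lambda_\theta}\frac{|R-b^2|}{\rho_h}.$$
When $h=\rho_*$ we have $\rho_h=\rho$, and $\mathcal E_1+\mathcal E_2\to0$ is the uniform form of (1.2).

The key step is a maximal inequality. It exploits the monotonicity of the family $A(\lambda)$, as in [8]. However, the identity $\mu_{12}=-\mu_1'$ allows us to dispense with any concentration of quadratic forms.

**Lemma 3.1** *If $E\varepsilon=0$ and $\operatorname{Cov}(\varepsilon)\le\Gamma\sigma^2I$, then $Z=\sup_{[0,\infty]}Q/\rho_h$ satisfies $EZ\le4\Gamma\omega$.*

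*Proof.* Let $\lambda^\circ$ be the smallest $\lambda\ge0$ with $t\sigma^2\mu_{12}(\lambda)\le h$. Then $\lambda^\circ\le\lambda_*$, so $\rho_h(\lambda^\circ)\le2h$, and hence $\sigma^2\mu_1(\lambda^\circ)\le2\omega h$.

For $\lambda\ge\lambda^\circ$ we have $Q(\lambda)\le Q(\lambda^\circ)$. For $\lambda<\lambda^\circ$ we have $Q(\lambda)=Q(\lambda^\circ)+\int_\lambda^{\lambda^\circ}Q_1(s)\,ds$, and $\rho_h(\lambda)\ge t\sigma^2\mu_{12}(s)$ throughout the range of integration. Therefore
$$Z\le\frac{Q(\lambda^\circ)}h+\int_0^{\lambda^\circ}\frac{Q_1(s)}{t\sigma^2\mu_{12}(s)}\,ds .$$
Since $EQ\le\Gamma\sigma^2\mu_1$ and $EQ_1\le\Gamma\sigma^2\mu_{12}$, it follows that $EZ\le2\Gamma\omega+\Gamma\lambda^\circ/t$. If $\lambda^\circ>0$, then $t\sigma^2\mu_{12}(\lambda^\circ)=h$, and (2.2) gives $\lambda^\circ/t\le\sigma^2\mu_1(\lambda^\circ)/h\le2\omega$. □

**Theorem 3.1** *Suppose that $|E\varepsilon|\le d$ and $\operatorname{Cov}(\varepsilon)\le\Gamma\sigma^2I$ with $\Gamma\ge1$, and put $\Delta=|\hat\sigma^2/\sigma^2-1|$. There is an absolute constant $C$ such that*
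$$E\min\{1,\mathcal E_1+\mathcal E_2\}\le C\Big((\Gamma\omega)^{1/2}+\frac d{h^{1/2}}+\frac h{\sigma^2}+\Gamma\theta+E\min\{1,\Delta\}\Big).$$

*Proof.* We may assume that $\Gamma\omega$, $d^2/h$ and $h/\sigma^2$ are at most 1. A subscript $*$ denotes evaluation at $\lambda_*$. Put $G=|(I-A)y|^2$ and $Y=\langle(I-A)^2g,\varepsilon\rangle$. Then
$$D:=G-\hat\sigma^2-b^2=2Y-2Q+|A\varepsilon|^2,\qquad 0\le|A\varepsilon|^2\le Q.$$
The matrices $A$ and $A_*$ commute, so
$$Y-Y_*=\big\langle(A_*-A)\varepsilon,\ (I-A)g+(I-A_*)g\big\rangle .$$
They are also ordered and lie between $0$ and $I$, so $|(A_*-A)\varepsilon|^2\le Q(\lambda\wedge\lambda_*)$. Hence
$$|D|\le2Q+2|Y_*|+2(b+b_*)\,Q(\lambda\wedge\lambda_*)^{1/2}.\tag{3.2}$$

Let $Z=\sup Q/\rho_h$ and $\xi=2Z+4Z^{1/2}+2|Y_*|/h$. We have $Q(\lambda\wedge\lambda_*)\le Z\rho_h(\lambda)$, $b^2\le\rho_h$ and $b_*^2\le h$. Using these in (3.2), and in $|R-b^2|\le Q+2bQ^{1/2}$, we obtain for all $\lambda$
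$$|D|\le\xi\rho_h,\qquad |R-b^2|\le\xi\rho_h.\tag{3.3}$$
For $\lambda\le\lambda_*$ we have $b^2\le h$, and (3.2) also gives
$$|D|\le4Q+(2+\xi)h.\tag{3.4}$$

Now let $\lambda\in\Lambda_\theta$ and $q=(1-\mu_1)^{-2}-1$, so that $q\le6\mu_1\le3$. Then
$$U-\hat\sigma^2-\rho=D+qG+t\mu_{12}(V-\sigma^2).\tag{3.5}$$
Consider the event on which $\xi\le1$ and $\Delta\le1$. There $G\le2\sigma^2+2\rho_h$, and so $qG\le12(\omega+\theta)\rho_h$. Also,
$$|V-\sigma^2|\le\sigma^2(\Delta+12\theta)+4(b^2+|D|).$$
Let $Q_\theta$ be the value of $Q$ at the left endpoint of $\Lambda_\theta$. If $\lambda\ge\lambda_*$, then $t\mu_{12}\le h/\sigma^2$, and $b^2+|D|\le2\rho_h$ by (3.3). If $\lambda\le\lambda_*$, then $t\mu_{12}\le\rho_h/\sigma^2$, and $b^2+|D|\le4h+4Q_\theta$ by (3.4). In both cases
$$t\mu_{12}(b^2+|D|)\le4\rho_h(h+Q_\theta)/\sigma^2 .$$
Substituting these bounds in (3.5), and using $t\sigma^2\mu_{12}\le\rho_h$ and (3.3), we find that on this event
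$$\mathcal E_1+\mathcal E_2\le3\xi+12\omega+24\theta+\Delta+16(h+Q_\theta)/\sigma^2 .$$
On the complementary event, $1\le\xi+\min\{1,\Delta\}$.

It remains to take expectations. Since $Q^{1/2}$ is a seminorm in $\varepsilon$, Lemma 3.1 applied to $\varepsilon-E\varepsilon$ gives $EZ\le8\Gamma\omega+2d^2/h$. Moreover, $E|Y_*|\le h^{1/2}(\Gamma^{1/2}\delta+d)$. With (3.1), this yields $E\xi\le C\big((\Gamma\omega)^{1/2}+dh^{-1/2}\big)$. Finally, $EQ_\theta\le\Gamma\sigma^2\theta+d^2$ and $d^2/\sigma^2\le dh^{-1/2}$. □

When $\operatorname{tr}T_n$ is bounded, this contains Theorem 4.3 of [12]. Indeed, along a sequence $\lambda_n$ as in that theorem, $\mu_1\le\mu_1^2/\mu_2\to0$. Also $n\rho(\lambda_n)\to\infty$, because $nER\to\infty$ and $n\mu_2\le m+\kappa_1n\mu_{12}$. Take $\Gamma=1$, $d=0$, $\theta=\mu_1(\lambda_n)$ and $h=\min\{\rho(\lambda_n),Mn^{-1/3}\}$, with $M$ large enough for (2.4) to give $h\ge\rho_*$. Every term of the bound then tends to 0, and $\sigma^2\mu_2\le\omega\rho$ at $\lambda_n$. The condition $\mu_{12}\to0$ is not needed, and independence and fourth moments serve only to make $\Delta\to0$.

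## 4 Asymptotic properties of strong robust GCV

Throughout this section, A1 and A2 hold and the errors are i.i.d. with a fixed law that is not a point mass. No moments are assumed. **We take $\sigma=\hat\sigma$** in $\overline R_1$, $\rho$ and $\delta$. Convergence of random quantities is in probability. We fix a sequence $\theta=\theta_n\to0$ with $\theta_n\ge n^{-1/2}$.

### 4.1 Asymptotic behaviour of the R₁GCV function

Let $\bar\varepsilon$ be the mean of the errors and let $s^2=\hat\sigma^2-\bar\varepsilon^2$. Then
$$\hat\sigma^2\ge s^2\ge(2n)^{-1}\sum_{j\le n/2}(\varepsilon_{2j}-\varepsilon_{2j-1})^2,$$
so both are bounded away from 0 with probability tending to 1. The relevant conditions on the errors are
$$x\Pr(|\varepsilon_1|>x)\to0\quad\text{as }x\to\infty,\tag{4.1}$$
$$\bar\varepsilon^{\,2}=o_P(\rho_*).\tag{4.2}$$
Condition (4.1) is weaker than $E|\varepsilon_1|<\infty$, and it just fails for Cauchy errors.

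Let $\mathcal F$ be the $\sigma$-field generated by the order statistics. Then $\hat\sigma$, $\bar\varepsilon$ and $\rho$ are $\mathcal F$-measurable, and given $\mathcal F$ the vector $\varepsilon$ is a uniformly random permutation. Thus, for $n\ge2$,
$$E(\varepsilon\mid\mathcal F)=\bar\varepsilon\mathbf 1,\qquad \operatorname{Cov}(\varepsilon\mid\mathcal F)=\frac{ns^2}{n-1}\big(I-n^{-1}\mathbf 1\mathbf 1^T\big)\le2\hat\sigma^2I.\tag{4.3}$$
Theorem 3.1 therefore applies conditionally, with $\Gamma=2$, $d=|\bar\varepsilon|$ and $\Delta=0$. By (3.1) and bounded convergence, $\mathcal E_1+\mathcal E_2\to0$ for every $\mathcal F$-measurable tolerance $h$ that satisfies
$$h\ge\rho_*,\qquad h\to0,\qquad(\delta^2+\bar\varepsilon^2)/h\to0.\tag{4.4}$$

**Lemma 4.1** *(a) If (4.1) holds, then $\delta\to0$, $\rho_*\to0$ and $\mu_1(\lambda_*)=o_P(n^{-1/2})$. If also $f\ne0$, then $\delta^2/\rho_*\to0$.*

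*(b) If $f\ne0$ and $\langle Sf,\varepsilon\rangle\to0$, then (4.1) holds.*

*Proof.* (a) By (4.1), $\Pr(\max_i|\varepsilon_i|>n)\to0$ and
$$E\,n^{-2}\sum_i\varepsilon_i^2\,1\{|\varepsilon_i|\le n\}\le n^{-1}\int_0^n2x\Pr(|\varepsilon_1|>x)\,dx\to0.$$
Hence $\delta\to0$, and $\rho_*\to0$ by (2.4). It follows that $\mu_{12}(\lambda_*)\to0$, and (2.2) gives the bound on $\mu_1(\lambda_*)$.

Now let $f\ne0$. By (2.4), $\rho_*/\delta^2\ge\min\{b^2(c)/\delta^2,\,tn\mu_{12}(c)\}$. For fixed $c>0$, A2 shows that $b^2(c)$ has a positive limit. The operator $T$ is compact and has infinitely many positive eigenvalues $\tau_i$, and $\kappa_i\to\tau_i$ for each $i$. Therefore $\liminf n\mu_{12}(c)\ge\sum\tau_i/(\tau_i+c)^2$, and this sum tends to infinity as $c\to0$.

(b) The entries $c_i$ of $Sf$ are uniformly bounded, and $|Sf|^2\to(f,Tf)_W>0$. So for some $\alpha>0$ and all large $n$, at least $\alpha n$ of them satisfy $|c_i|\ge\alpha$. Let $\tilde\varepsilon_i$ be the difference between $\varepsilon_i$ and an independent copy. Then $n^{-1}\sum c_i\tilde\varepsilon_i\to0$.

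For independent symmetric variables, $\Pr(\max_i|X_i|>x)\le2\Pr(|\sum X_i|>x)$; see [2, Section V.5]. Taking $x=\alpha n$ gives $(1-\Pr(|\tilde\varepsilon_1|>n))^{\alpha n}\to1$, that is, $n\Pr(|\tilde\varepsilon_1|>n)\to0$. The symmetrization inequality $\Pr(|\varepsilon_1-\operatorname{med}\varepsilon_1|>x)\le2\Pr(|\tilde\varepsilon_1|>x)$, from the same section of [2], now gives (4.1). □

Changing the sign of $f_0$ leaves $\rho$ and conditions (4.1) and (4.2) unchanged. The next result is therefore a characterization of consistency for the pair $\pm f_0$.

**Theorem 4.1** *Assume A1 and A2, let the errors be i.i.d. and nondegenerate, let $Pf_0\ne0$, and take $h=\rho_*$.*

*(a) If (4.1) and (4.2) hold, then $\mathcal E_1+\mathcal E_2\to0$. In particular,*
$$\sup_{\mu_1(\lambda)\le\theta_n}\left|\frac{\overline V_1(\lambda)-\gamma\hat\sigma^2}{\overline R_1(\lambda)}-1\right|\to0 .$$

*(b) Conversely, suppose that $\mathcal E_1\to0$ for both of the solutions $f_0$ and $-f_0$. Then (4.1) holds. If A3 is satisfied, then (4.2) holds as well.*

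*Proof.* (a) By Lemma 4.1(a) and (4.2), the tolerance $h=\rho_*$ satisfies (4.4).

(b) First take $\lambda=\infty$. There $\mu_{12}=0$, $\rho=|Sf|^2$ is bounded, and $R=|Sf|^2+|\Pi\varepsilon|^2$ is the same for both signs. The two values of $U(\infty)$ differ by $4\langle Sf,\varepsilon\rangle/(1-m/n)^2$. Hence $\langle Sf,\varepsilon\rangle\to0$, and (4.1) follows from Lemma 4.1(b).

Lemma 4.1(a) and (3.1) now give $\omega\to0$. They also show that $\lambda_*\in\Lambda_\theta$ with probability tending to 1. Evaluate everything at $\lambda_*$. Since $(I-A)y=\varepsilon-(Ay-g)$, we have
$$U-\hat\sigma^2-\overline R_1/\gamma=2\langle(I-A)g,\varepsilon\rangle-2Q+qG+t\mu_{12}(V-\hat\sigma^2).\tag{4.5}$$
For either sign, $G\le2\hat\sigma^2+2\rho_*$ and $\hat\sigma^2\mu_1\le\omega\rho_*$, so $qG=o_P(\rho_*)$. Also $t\mu_{12}\le\rho_*/\hat\sigma^2\to0$ and
$$|V-\hat\sigma^2|\le qG+b^2+2b\hat\sigma+2Q .$$
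The last term of (4.5) is therefore $o_P(\rho_*+Q)$. Adding (4.5) for the two signs cancels the first term on the right, and we conclude that $Q(\lambda_*)=o_P(\rho_*)$.

Put $\varepsilon'=\varepsilon-\bar\varepsilon\mathbf 1$. By (4.3), the conditional expectation of $\langle\varepsilon',A_*\varepsilon'\rangle$ is at most $2\hat\sigma^2\mu_1(\lambda_*)\le2\omega\rho_*$. Thus
$$\bar\varepsilon^2\langle\mathbf 1,A_*\mathbf 1\rangle\le2Q(\lambda_*)+2\langle\varepsilon',A_*\varepsilon'\rangle=o_P(\rho_*).$$
Finally, $b(\lambda_*)\to0$ while $b(1)$ has a positive limit. Hence $\lambda_*\le1$, and so $A_*\ge A(1)$, with probability tending to 1. Condition A3 now gives (4.2). □

**Corollary 4.1** *If the errors are also symmetric, then $\mathcal E_1\to0$ (with $h=\rho_*$) for every $f_0$ with $Pf_0\neq0$ if and only if (4.1) holds.*

*Proof.* Given $|\varepsilon_1|,\dots,|\varepsilon_n|$, the expectation of $\bar\varepsilon^2$ is $\delta^2$. So $\bar\varepsilon=O_P(\delta)$, and (4.1) implies (4.2) by Lemma 4.1(a). The claim follows from Theorem 4.1. □

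For skewed errors, (4.2) leads to a moment threshold. Let $r>1$ and $\ell_n=n^{-r/(3r+1)}$, and write $\approx$ for equality up to positive constant factors. If $\kappa_i\approx i^{-r}$ uniformly in $i$ and $n$, then $\mu_{12}(\ell_n)\approx n^{-1}\ell_n^{-1-1/r}=\ell_n^2$. The same estimate is given by (4.8) of [12] whenever $\ell_n$ lies in its range of validity.

**Corollary 4.2** *In the setting of Theorem 4.1, suppose that $\mu_{12}(\ell_n)\approx\ell_n^2$, and put $p_r=(3r+1)/(2r+1)$.*

*(a) If $E\varepsilon_1=0$ and $E|\varepsilon_1|^{p_r}<\infty$, then $\mathcal E_1+\mathcal E_2\to0$.*

*(b) Suppose also that A3 holds and $b(\ell_n)=O(\ell_n)$. For each $p\in[1,p_r)$ there is an error law with mean 0 and finite $p$th absolute moment for which $\mathcal E_1\not\to0$ for at least one of $f_0$ and $-f_0$.*

*Proof.* (a) We use the Marcinkiewicz–Zygmund law [5]: if $1\le p<2$, $E\varepsilon_1=0$ and $E|\varepsilon_1|^p<\infty$, then $\bar\varepsilon=o(n^{1/p-1})$ almost surely. With $p=p_r$ this gives $\bar\varepsilon=o(\ell_n)$. On the other hand, (2.4) with $c=\ell_n$ and the inequality $b(\ell_n)\ge\ell_nb(1)$ give $\ell_n^2=O_P(\rho_*)$. Hence (4.2) holds, and (4.1) holds because $E|\varepsilon_1|<\infty$.

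(b) Choose $a$ with $1-1/p<a<r/(3r+1)$. Let $n_1=4$ and $n_{k+1}=\lceil e^{n_k}\rceil$. Let $J$ equal $n_k^{1-a}$ with probability $1/n_k$, for $k\ge1$, and 0 otherwise. Then $EJ^p=\sum n_k^{p(1-a)-1}<\infty$. Take $\varepsilon_i=J_i-EJ$, where the $J_i$ are independent copies of $J$.

For $n=n_k$, the event that $J_i<n_k^{1-a}$ for all $i\le n$ has probability tending to $e^{-1}$. Given this event, the errors are i.i.d., bounded by $O(\log n)$, and have mean $-n^{-a}(1+o(1))$. As $a<1/2$, Chebyshev's inequality gives $\bar\varepsilon=-n^{-a}(1+o_P(1))$ conditionally. On the same event,
$$\rho_*\le\rho(\ell_n)=O(\ell_n^2\log^2n)=o(n^{-2a}).$$
Thus (4.2) fails, and Theorem 4.1(b) applies. □

For $r=4$, the decay rate of cubic smoothing splines, the threshold is $13/9$.

### 4.2 Asymptotic behaviour of the R₁GCV estimate

We let $\hat\lambda$ be a measurable minimizer of $\overline V_1$ in either of two senses:

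- **(G)** over all of $[0,\infty]$, when the errors have a bounded density;
- **(R)** over $\Lambda_\theta$, with no assumption of a density.

Some assumption is needed in (G). If $L_1=L_2$ is the only linear relation among the functionals, then $V(0)=n(y_1-y_2)^2/2$. For errors equal to $\pm1$ with equal probabilities, $\lambda=0$ is then a global minimizer with probability at least $1/2$.

**Lemma 4.2** *If the error density is bounded by $B$, then $\Pr(\inf_{[0,\infty]}V<x)\le CBx^{1/2}$ for all $x>0$, where $C$ is an absolute constant.*

*Proof.* Put $N=n-m$. For $\lambda>0$, list the numbers $1-a_i$ as $u_1\ge\dots\ge u_N$; this ordering does not depend on $\lambda$. Let $w_1,\dots,w_N$ be the numbers $n\langle y,\phi_i\rangle^2$ in the same order. Then
$$V=n\sum u_k^2w_k\Big/\Big(\sum u_k\Big)^2 .$$
A linear combination of independent variables with densities bounded by $B$, whose coefficient vector has Euclidean norm 1, has density bounded by $\sqrt2B$ [14, Theorem 1.2]. Hence $\Pr(w_k\le z)\le2\sqrt2Bz^{1/2}$.

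Let $H_k=w_1+\dots+w_k$. If $H_k\le kz$, then at least half of its terms are at most $2z$. By Markov's inequality, $\Pr(H_k\le kz)\le8Bz^{1/2}$. Apply this with $z=8x(k/N)^{1/2}$ to each $k\le N$ that is a power of 2. The probabilities are bounded by a geometric series with sum at most $CBx^{1/2}$. Outside these events, for every $k\le N$,
$$H_k\ge8x(k/2)^{3/2}N^{-1/2}\ge2xN^{-1/2}\sum_{j\le k}j^{1/2}.$$
Summation by parts and the Cauchy–Schwarz inequality then give
$$\sum u_k^2w_k\ge2xN^{-1/2}\sum k^{1/2}u_k^2\ge\frac xN\Big(\sum u_k\Big)^2 .$$
So $V\ge x$ for all $\lambda>0$, and by continuity also at 0. □

**Theorem 4.2** *Assume A1, A2 and (4.1), and let $\hat\lambda$ be as in (G) or (R). If $h$ is $\mathcal F$-measurable and satisfies (4.4), then $\rho(\hat\lambda)=\rho_*+o_P(h)$. In particular, if $Pf_0\ne0$ and (4.2) holds, then*
$$\frac{\rho(\hat\lambda)}{\rho_*}\to1\qquad\text{and}\qquad\frac{\overline R_1(\hat\lambda)}{\min_{[0,\infty]}\overline R_1}\to1 .$$

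*Proof.* In case (G) we are free to choose $\theta_n$, and we let it tend to 0 so slowly that $\delta/\theta_n\to0$. In both cases $\lambda_*\in\Lambda_\theta$ with probability tending to 1, by Lemma 4.1(a). With $\eta=\mathcal E_1+\mathcal E_2\to0$, we have
$$|U-\hat\sigma^2-\rho|\le\eta\rho_h\quad\text{on }\Lambda_\theta.\tag{4.6}$$
In particular, $U(\lambda_*)=\hat\sigma^2(1+o_P(1))$.

For large $n$, (2.2) shows that outside $\Lambda_\theta$
$$\mu_{12}\ge n\theta^2/(4C_0^2).\tag{4.7}$$
In case (G), Lemma 4.2 and $U\ge t\mu_{12}V$ therefore give
$$\hat\sigma^2\Big/\inf_{\lambda\notin\Lambda_\theta}U=O_P(\delta^2/\theta^2)\to0 .$$
So $\hat\lambda\in\Lambda_\theta$ with probability tending to 1 in both cases.

Comparing $\hat\lambda$ with $\lambda_*$ in (4.6) gives $\rho(\hat\lambda)\le\rho_*+\eta h+\eta\rho_h(\hat\lambda)$. For $\eta\le1/2$ this implies $\rho_h(\hat\lambda)\le3h$, and hence $\rho(\hat\lambda)\le\rho_*+4\eta h$.

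For the last assertions take $h=\rho_*$. On $\Lambda_\theta$ we have $\overline R_1/(\gamma\rho)\to1$ uniformly. Outside $\Lambda_\theta$, (4.7) gives $\overline R_1\ge(1-\gamma)\hat\sigma^2/(4C_0^2)$, which is of larger order than $\rho_*$. □

Finally, we consider the error of the regularized solution in the $W$ seminorm. The alternative $\mathbf 1\in LN(P)$ below means that constants are not penalized, as in spline smoothing.

**Theorem 4.3** *Assume A1 and A2, let the errors be i.i.d. and nondegenerate, and let $\hat\lambda$ be as in (G) or (R).*

*(a) Suppose that the errors are symmetric, or that $\mathbf 1\in LN(P)$ for all $n$. Then the following are equivalent:*

1. *$x\Pr(|\varepsilon_1|>x)\to0$ as $x\to\infty$.*
2. *$\|Pf_{\hat\lambda}-Pf_0\|\to0$ for every $f_0\in W$.*
3. *For every $f_0\in W$ there are random $\lambda_n\in[0,\infty]$, which may depend on $f_0$ and on the errors, such that $\|Pf_{\lambda_n}-Pf_0\|\to0$.*

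*(b) In the setting of (a), suppose that statement 1 holds, that $Pf_0=Tw\ne0$ for some $w\in PW$, and that $\|T_n-T\|=O(n^{-1/2})$. Then*
$$\|Pf_{\hat\lambda}-Pf_0\|^2=O_P\Big(\min_\lambda\big\{\|e_\lambda\|^2+\hat\sigma^2\mu_{12}(\lambda)\big\}\Big).$$

*(c) Without the hypothesis of (a), statement 2 holds if $E\varepsilon_1=0$ and $E|\varepsilon_1|^{3/2}<\infty$.*

*Proof.* If $\mathbf 1\in LN(P)$, replacing $\varepsilon$ by $\varepsilon-\bar\varepsilon\mathbf 1$ changes neither $V$ nor $Pf_\lambda$. The new vector is a random permutation given $\mathcal F$. It has sample mean 0 and mean square $s^2\le\hat\sigma^2$, which is bounded away from 0 in probability. Thus Lemma 4.1(a) and Theorem 4.2 apply to it, with $s$ in place of $\hat\sigma$. When proving $1\Rightarrow2$ and (b), we may therefore assume in both cases of (a) that $\bar\varepsilon=O_P(\delta)$.

In (c), the Marcinkiewicz–Zygmund law gives $\bar\varepsilon=o_P(n^{-1/3})$, and $n^{-1/2}=O_P(\delta)$. So for both $1\Rightarrow2$ and (c) we have
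$$\delta\to0,\qquad\bar\varepsilon^2=o_P(\delta^{4/3}).\tag{4.8}$$

Let $h$ satisfy (4.4), and let $\lambda^-$ be the smallest $\lambda$ with $t\hat\sigma^2\mu_{12}(\lambda)\le2h$. By Theorem 4.2, with probability tending to 1 we have $\rho(\hat\lambda)\le2h$, so that $\hat\lambda\ge\lambda^-$ and $Q_1(\hat\lambda)\le Q_1(\lambda^-)$. The parameter $\lambda^-$ is $\mathcal F$-measurable, and (4.3) gives $E(\langle\varepsilon,\phi_i\rangle^2\mid\mathcal F)\le2\delta^2+\bar\varepsilon^2$. Since $n\mu_{12}(\lambda^-)\le2h/(t\delta^2)$, the conditional Markov inequality yields
$$Q_1(\hat\lambda)=O_P\big(h(1+\bar\varepsilon^2/\delta^2)\big),\qquad b^2(\hat\lambda)=O_P(h).\tag{4.9}$$

*Proof of $1\Rightarrow2$ and of (c).* Take $h=(\frac14\|f\|^2+tC_0^2)\delta^{2/3}$, which satisfies (4.4) by (2.4) and (4.8). Both quantities in (4.9) then tend to 0. For every $v\in PW$ and every $\lambda$,
$$\|e_\lambda\|^2\le(e_\lambda,f)_W\le\|f\|\,\|f-T_nv\|+b(\lambda)\,|Sv| .$$
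Since $T$ has dense range, it follows that $\|e_{\hat\lambda}\|\to0$. Statement 2 now follows from (2.3).

*Proof of $2\Rightarrow3\Rightarrow1$.* The first implication is trivial. For the second, fix $f_0$ with $f\ne0$. Because $Pf_\infty=0$, the parameter $\lambda_n$ is finite with probability tending to 1. By (2.1),
$$S^*\varepsilon=\lambda_nPf_{\lambda_n}+T_n(Pf_{\lambda_n}-f).$$
Taking the inner product with $f$ gives
$$\langle Sf,\varepsilon\rangle=\lambda_n\big(\|f\|^2+o_P(1)\big)+o_P(1).$$
Hence the negative part of $\langle Sf,\varepsilon\rangle$ tends to 0. The same argument for $-f_0$ shows that the positive part tends to 0. Lemma 4.1(b) gives statement 1.

*Proof of (b).* Take $h=\rho_*$, which satisfies (4.4) by Lemma 4.1(a). We have $\|e_\lambda\|\le(\lambda+\|T_n-T\|)\|w\|$ and $\|e_\lambda\|\le\|f\|$. Together with $b(\lambda)\ge\min\{\lambda,1\}b(1)$, this gives $\|e_\lambda\|^2=O(b^2(\lambda)+n^{-1})$ uniformly in $\lambda$. Since $n^{-1}=O_P(\delta^2)=o_P(\rho_*)$, it follows from (2.3) and (4.9) that $\|Pf_{\hat\lambda}-f\|^2=O_P(\rho_*)$. Finally, $b^2\le C_0^2\|e_\lambda\|^2$, so $\rho_*$ is at most $\max\{C_0^2,t\}$ times the minimum in (b). □

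For symmetric errors, the expression minimized in (b) is exactly the mean square error of $Pf_\lambda$ given the ordered values of $|\varepsilon_i|$. Under the hypotheses of (b), R₁GCV thus attains the order of the best conditional risk, whatever the eigenvalue decay and without knowledge of the tails. For solutions outside the range of $T$, Theorem 4.3 gives convergence, but we make no claim that a fixed $\gamma$ yields the optimal rate.
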